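\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{\Alph{cond}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\ep}{\epsilon}

\title{Sharp variable selection via tilting for fixed designs,\\ beyond the square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cho and Fryzlewicz showed that tilted correlations separate relevant from irrelevant variables when fewer than $\sqrt n$ are relevant and the design has a special correlation structure. We prove that a bias-corrected tilted correlation separates them at the minimax signal strength, including the constant. This holds under the original design conditions. It also holds for every deterministic design whose variance inflation factors are bounded in submodels of size $m\gg s^{3/2}\sqrt{\log p}$, where $s$ is the sparsity and $p$ the number of variables. No eigenvalue or incoherence condition is needed, whereas existing arguments require $m$ of order $s^2$. The main tool is a single tilted vector that approximates the tilts for all small conditioning sets at once. We also construct designs showing that, uniformly in $p$, no method attains the optimal signal strength when $m\ll s^{4/3}$.
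\end{abstract}

\textbf{keywords:} variable selection, tilted correlation, variance inflation, minimax threshold

\section{Introduction}

A basic task in regression is to decide which of many covariates act on the response. We study it in the model
\begin{equation}
y=X\beta+\ep,\qquad \ep\sim\mathcal N_n(0,\sigma^2I_n/n),\label{model}
\end{equation}
where $X=(X_1,\ldots,X_p)$ is a deterministic $n\times p$ matrix with columns of unit norm, and $\cS=\{j:\beta_j\ne0\}$ has at most $s$ elements. A vector of statistics \emph{separates} the variables if its entries on $\cS$ exceed all its other entries in absolute value.

Cho and Fryzlewicz (2012), henceforth CF, \emph{tilt} each $X_j$ by projecting it away from the set $\cC_j$ of variables whose correlation with it exceeds a multiple of $n^{-\gamma}$. Their Theorem~1 states that the resulting tilted correlations separate the variables. It takes $s=O(n^\delta)$ and $\log p=O(n^\vartheta)$ with $\delta<\gamma<(1-\vartheta)/2$. The non-zero coefficients must be bounded and polynomially larger than $n^{\delta-\gamma}$, so they exceed the noise level $\sqrt{\log p/n}$ by more than a factor $s$. The main design assumptions are their (A5), that each tilted variable keeps a fixed share of its norm, and their Condition~1, that it is almost orthogonal to the other relevant variables.

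Weaker signals can be found by non-convex penalisation (C.-H. Zhang, 2010), forward--backward selection (T. Zhang, 2011) or best subset selection (Wainwright, 2009; Gao and Aragam, 2025). These guarantees deteriorate with the smallest sparse eigenvalue of the design. An assumption such as (A5) is much milder than an eigenvalue bound. It concerns one variable at a time, and permits eigenvalues of order $1/s$. The sup-norm theory of Juditsky and Nemirovski (2011) does not need eigenvalues, but, like tilting, it stops at $s$ of order $\sqrt n$ when $p\ge 2n$.

In this paper we ask what can be achieved from (A5) alone, imposed on all conditioning sets of size below $m$. Let $\alpha_j$ be the squared norm that $X_j$ is then sure to keep, and suppose for now that the $\alpha_j$ are bounded away from zero. Our main result is that, for any fixed $\omega>0$, separation is possible as soon as
\[
m\gg s^{3/2}\sqrt{\log p}\qquad\text{and}\qquad
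|\beta_j|\ge(1+\omega)\,\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{n\alpha_j}}\quad(j\in\cS).
\]
The signal condition is sharp. When $m\asymp n/\log p$ and $p$ is polynomial in $n$, the admissible sparsity grows from $\delta<1/2$ to $\delta<2/3$. Although $m=2s$ already identifies $\beta$, we show that $m$ cannot in general be taken below $s^{4/3}$.

Section~\ref{sec:tilt} defines the statistic and states the results. Section~\ref{sec:app} gives the algorithms and discusses related work, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Corrected tilting: motivation, definition and properties}\label{sec:tilt}

\subsection{Notation and model description}

A vector $v$ is $k$-sparse if its number $\|v\|_0$ of non-zero entries is at most $k$. We write $\Pi_D$ for the projection onto the span of $X_j$, $j\in D$, and $C$ for absolute constants that may change from line to line. All quantities may depend on $n$ unless declared fixed. Put
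\[
\tau=\sigma/\sqrt n,\qquad L=\log p,\qquad \nu=\tau\sqrt{2\log p},\qquad \nu_s=\tau\sqrt{2\log s}.
\]
Each scenario below supplies numbers $\alpha_j\in(0,1]$ computed from $X$. With $\alpha=\min_j\alpha_j$, we standardise the model by setting
\[
Z_j=\alpha_j^{-1/2}X_j,\qquad \theta_j=\alpha_j^{1/2}\beta_j,\qquad\text{so that}\qquad y=Z\theta+\ep .
\]

\subsection{Corrected tilting: motivation and definition}

A \emph{tilting matrix} is any $W=(w_1,\ldots,w_p)$ that is computed from $X$ and has $\|w_j\|_2\le1$ for all $j$. The tilted variables of CF, scaled to unit norm, are one example. With $M=W^TZ-I_p$ we have $W^Ty=\theta+W^T\ep+M\theta$. The bias $M\theta$ grows with the size and number of the coefficients, and this is what forces strong signals in CF.

We therefore subtract an estimate of the bias. The \emph{corrected tilted correlation} with offset $b\in\R^p$ is
\begin{equation}
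t(b,y)=W^Ty-Mb=\theta+W^T\ep+M(\theta-b).\label{decomp}
\end{equation}
This has the form of the debiased estimators of Zhang and Zhang (2014) and Javanmard and Montanari (2014). The problem is to choose $W$ and $b$ so that the last term is $o(\nu)$ in every coordinate.

\subsection{Properties of the corrected tilted correlation}

We work under two assumptions.
\begin{itemize}
\item[(H1)] $p\to\infty$, and $\sigma$ and an upper bound $s\in\{1,\ldots,p\}$ on $|\cS|$ are known.
\item[(H2)] $\min_{j\in\cS}|\theta_j|\ge(1+\omega)(\nu+\nu_s)$ for a fixed $\omega>0$.
\end{itemize}
There is no upper bound on the coefficients. For a statistic $\hat t\in\R^p$, consider the event
\[
\cE=\Big\{\max_{k\notin\cS}|\hat t_k|<(1+\omega/2)\nu<\min_{j\in\cS}|\hat t_j|\ \text{ and }\ \|\hat t-\theta\|_\infty\le2\nu\Big\}.
\]
On $\cE$, thresholding recovers $\cS$ exactly. If $\min_{j\in\cS}|\theta_j|/\nu\to\infty$, as in CF, then $\cE$ also gives their conclusions: $\max_{k\notin\cS}|\hat t_k|/\min_{j\in\cS}|\hat t_j|\to0$, and $\alpha_j^{-1/2}\hat t_j/\beta_j\to1$ on $\cS$. Our theorems apply to arbitrary sequences $(X,\beta)$ satisfying their hypotheses, so $\beta$ may be chosen with knowledge of $X$.

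\subsubsection{Scenario 1}

We begin with a condition that covers the designs of CF.

\begin{cond}\label{condA}
The tilting matrix satisfies $\rho=\max_{j}\sum_{k\in\cS}|M_{jk}|\to0$.
\end{cond}

Indeed, let $X_j^*=(I_n-\Pi_{\cC_j})X_j$, $\alpha_j=\|X_j^*\|_2^2$ and $w_j=\alpha_j^{-1/2}X_j^*$. Then $M_{jk}=0$ for $k\in\cC_j\cup\{j\}$. For any other $k\in\cS$, the definition of $\cC_j$ together with (A5) and Condition~1 of CF gives
\[
|M_{jk}|\le\alpha^{-1}\big(|X_j^TX_k|+|(\Pi_{\cC_j}X_j)^TX_k|\big)=O(n^{-\gamma}).
\]
Hence $\rho=O(n^{\delta-\gamma})\to0$.

\begin{thm}\label{thm1}
Under (H1), (H2) and Condition~\ref{condA}, the statistic $\hat t$ computed in Section~\ref{sec:iter} satisfies $\p(\cE)\to1$.
\end{thm}

Thus (H2) can replace the signal assumption (A4) of CF, while their (A6) and their bound on $|\cC_j|$ can be dropped.

\subsubsection{Scenario 2}

In the main scenario, nothing is assumed about the pattern of correlations.

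\begin{cond}\label{condB}
For an integer $m\le p$, we have $\|(I_n-\Pi_D)X_j\|_2^2\ge\alpha_j$ whenever $j\notin D$ and $|D|<m$.
\end{cond}

In other words, the variance inflation factor of $X_j$ is at most $1/\alpha_j$ in every submodel of size $m$. Any design whose sets of $m$ columns are linearly independent satisfies this for some $\alpha_j>0$. An equivalent form is
\begin{equation}
\|Zv\|_2\ge\|v\|_\infty\quad\text{for all $m$-sparse }v.\label{vif}
\end{equation}

Each conditioning set gives a different tilt of $X_j$, and the best one depends on the unknown $\cS$. The next lemma shows that one vector can stand in for all of them, without any increase in variance.

\begin{lem}[Universal tilts]\label{lem1}
Under Condition~\ref{condB} there is a tilting matrix such that
\[
\|Mv\|_\infty\le4\sqrt{\|v\|_0/m}\;\|Zv\|_2\quad\text{for all $m$-sparse }v.
\]
In particular, every entry of $M$ is at most $4/\sqrt{\alpha m}$ in absolute value.
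\end{lem}

Let $\lambda$ be the smallest eigenvalue of $X_D^TX_D$ over $|D|\le2s$.

\begin{thm}\label{thm2}
Assume (H1), (H2) and Condition~\ref{condB}, with
\begin{equation}
\frac ms\ \gg\ \min\left\{\frac s\alpha,\ \sqrt{\frac{s\log p}{\alpha}},\ \frac{\log p}{\alpha\lambda}\right\},\label{order}
\end{equation}
where $\gg$ means that the ratio tends to infinity. Compute $\hat t$ as in Section~\ref{sec:iter} if the first term attains the minimum, and as in Section~\ref{sec:tour} otherwise. Then $\p(\cE)\to1$.
\end{thm}

The second term in (\ref{order}) is the principal one. The third shows that eigenvalue information, when available, reduces the required order $m$. It never enters the signal condition.

To compare with CF, let $\alpha$ be bounded below, $s\asymp n^\delta$, $\log p\asymp n^\vartheta$ and $m\asymp n/\log p$. The three terms then give the ranges
\[
2\delta+\vartheta<1,\qquad \delta+\vartheta<2/3,\qquad \delta+2\vartheta<1\ \ (\text{if }\lambda\asymp1).
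\]
The first of these already contains the whole range allowed by CF.

\subsection{Limits of separation}

The constant in (H2) cannot be lowered, for any level of variance inflation.

\begin{thm}\label{thm3}
Fix $\alpha_0\in(0,1]$ and $\omega\in(0,1)$. Let $p\to\infty$, $1\le s\le p/2$, $2\le m\le p$ and $m\log p=o(n)$. There are designs satisfying Condition~\ref{condB} with $\alpha_j=(1-o(1))\alpha_0$ that have the following property. If $\cS$ is a uniformly random set of size $s$ and $\beta_j=(1-\omega)(\nu+\nu_s)/\sqrt{\alpha_0}$ on $\cS$, then every statistic separates the variables with probability tending to $0$.
\end{thm}

Eigenvalue conditions are usually needed only on sets of size $O(s)$. This is false for Condition~\ref{condB}.

\begin{thm}\label{thm4}
Let $s\to\infty$ and $s\le m\le s^{4/3}$. There is a $p$ with $\log p\asymp sm^{-1/2}\log^3s$ and, for every $n\ge Cm\log p$, a design satisfying Condition~\ref{condB} with all $\alpha_j=1/176$, such that the following holds. If
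\[
a=o\big(\nu\,s\,m^{-3/4}\big),
\]
then every estimator $\hat\cS$ has $\inf_\beta\p_\beta(\hat\cS=\cS)\to0$. The infimum is over $s$-sparse $\beta$ whose non-zero entries have absolute values in $[a,4a]$.
\end{thm}

When $m=o(s^{4/3})$, no constant multiple of $\nu$ is therefore a sufficient signal strength. When $m=O(s)$, the loss is at least of order $s^{1/4}$. The choice $n=s^3$ places these examples within the growth rates for $s$ and $p$ that CF allow.

\section{Application of corrected tilting}\label{sec:app}

\subsection{Iterated tilting algorithm}\label{sec:iter}

In Scenario~1 the matrix $W$ is given. In Scenario~2, let $w_j$ minimise $\|Z^Tw-e_j\|_\infty$ over $\|w\|_2\le1$, where $e_j$ is the $j$th coordinate vector. This is a convex program of polynomial size.

\begin{itemize}
\item[Step 0] Let $T\ge0$ be the least integer with $2^{T+1}\nu\ge\|W^Ty\|_\infty$. Put $h_i=2^{T+1-i}\nu$ and $b^0=0$.
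\item[Step 1] For $i=0,\ldots,T$, obtain $b^{i+1}$ from $t(b^i,y)$ by setting to zero all entries of absolute value at most $h_i$.
\item[Step 2] Return $\hat t=t(b^{T+1},y)$.
\end{itemize}
Each round costs $O(np)$ operations. Thresholding at decreasing levels is a familiar device; see Maleki (2009).

\subsection{Tournament algorithm}\label{sec:tour}

When $m\ll s^2$ the iteration need not contract. We then list the models that reproduce themselves under corrected tilting, and compare them in pairs. Put
\begin{equation}
K=\frac ms,\qquad \Delta=\min\left\{\frac{sL}{\alpha K^2},\frac{L}{\alpha\lambda K}\right\},\qquad \eta=(K^{-1}+\Delta)^{1/8}.\label{eta}
\end{equation}

\begin{itemize}
\item[Step 0] Take $W$ as in Lemma~\ref{lem1}. Draw $\xi\sim\mathcal N_n(0,\tau^2I_n)$ independently of $y$, and form the independent vectors $y'=y+\eta\xi$ and $y''=y-\xi/\eta$.
\item[Step 1] For each $D$ with $|D|\le s$, let $b^D\in\R^p$ be the least squares fit of $y'$ on $Z_D$, and let $t^D=t(b^D,y')$. Define the polyhedron
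\[
Q_D=\big\{b:\ \mathrm{supp}(b)\subseteq D,\ \|M(b-b^D)\|_\infty\le\eta\nu,\ \|W^T(y'-Zb)\|_\infty\le2\nu\big\}.
\]
\item[Step 2] Call $D$ a \emph{candidate} if $Q_D\neq\emptyset$, $|t^D_j|\ge(1+9\eta)\nu$ for all $j\in D$, and $|t^D_j|\le(1+2\eta)\nu$ for all $j\notin D$.
\item[Step 3] For each pair of candidates $D,D'$, fix a closest pair of points of the polyhedra $ZQ_D$ and $ZQ_{D'}$. Say that $D$ \emph{beats} $D'$ if $y''$ is strictly nearer to the point of $ZQ_D$.
\item[Step 4] If a candidate $D$ beats all the others, return $\hat t=t^D$. Otherwise return $0$.
\end{itemize}

The exponent $3/2$ arises as follows, ignoring $\alpha$ and $\eta$. Distinct candidates have bias corrections that differ by about $\nu$. By Lemma~\ref{lem1}, their fitted means are then about $\nu\sqrt{m/s}$ apart, so a comparison errs with probability $p^{-cm/s}$. Only $p^{O(s^2L/m)}$ bias corrections can be told apart at that distance. The union bound thus succeeds when $m/s\gg s^2L/m$.

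This algorithm is randomised and enumerates subsets, so it does not run in polynomial time.

\subsection{Relation to existing literature}

One design shows the difference between variance inflation and eigenvalues. Let $p=n$, $s=\lfloor n^{1/5}\rfloor$, $\cS=\{1,\ldots,s\}$ and $X_\cS^TX_\cS=(1+1/s)I_s-\mathbf 1\mathbf 1^T/s$. This matrix has the eigenvalue $1/s$, but the diagonal entries of its inverse are below $2$. The vector $u=\sum_{j\in\cS}X_j$ has unit norm, and $X_j^Tu=1/s$ on $\cS$. Put $X_{s+1}=(2/s)u+(1-4/s^2)^{1/2}u'$, where $u',X_{s+2},\ldots,X_n$ are orthonormal and orthogonal to $X_\cS$. Let $\sigma=1$ and $\beta_j=a$ on $\cS$.

Here $\|\Pi_\cS y\|_2\le a+O_P(\tau\sqrt s)$, while the projection of $y$ on the best $s$ orthonormal columns has norm of order $\nu\sqrt s$. So best subset selection of size $s$ fails whenever $a=o(\nu\sqrt s)$. With $\gamma=1/3$ we have $\cC_j=\cS\setminus\{j\}$ on $\cS$ and $\cC_j=\emptyset$ elsewhere, and Theorem~\ref{thm1} applies once $a\ge3\nu$.

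The example also bears on the question, left open by CF, of whether their TCS algorithm is consistent. For $a=1$ the hypotheses of their Theorem~1 hold, with $\delta=\xi=1/5$ and $\mu=\kappa=1/100$ in their notation. With probability tending to one, $X_{s+1}$ has the largest marginal correlation, and TCS selects it first because $\cC_{s+1}=\emptyset$. No model on the TCS path then equals $\cS$.

Later screening results, such as Wang, Leng and Dunson (2015) and He et al.\ (2019), rely on diagonal dominance or approximate block structure. The level $\sqrt{2\log p}+\sqrt{2\log s}$ is known from the sequence model (Butucea et al., 2018), and Theorem~\ref{thm3} is a routine adaptation. Ndaoud and Tsybakov (2020) treat designs with independent entries. Jin, Zhang and Zhang (2014) obtain optimal exponents for sparse Gram matrices and random supports. Chen et al.\ (2026) show that sup-norm recovery needs about $s^2$ observations when signal and noise may depend on the design. Our noise is independent of the design, and the tournament uses the gap in (H2).

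The closest result known to us is that of Juditsky and Nemirovski (2011). Their contrast matrices correspond to tilting matrices with $|M_{jk}|<1/(2s)$, and yield sup-norm error of order $\nu$. Combined with a sampling argument like the transfer principle of Oliveira (2016), this gives the first range in (\ref{order}) up to the constant in (H2). The substantial novelty lies in the other two ranges and in Theorem~\ref{thm4}. In graphical models, Misra, Vuffray and Lokhov (2020) avoid eigenvalue conditions with a sample size proportional to the degree; in regression this corresponds to signals of order $\nu\sqrt s$. Kelner et al.\ (2024) give evidence that polynomial-time regression needs about $s^2$ observations when a block like the one above is hidden in the design. We therefore do not expect an efficient version of Theorem~\ref{thm2} in its full range.

Several tools are borrowed. Both lemmas use Maurey's sampling method (Pisier, 1981). The splitting of $y$ is standard; see Rasines and Young (2023). Selection by pairwise tests under a local entropy bound goes back to Le Cam and Birg\'e (see Birg\'e, 2006), and tests between convex sets are treated by Goldenshluger, Juditsky and Nemirovski (2015). Theorem~\ref{thm4} encodes consistent labellings as sparse linear relations, as in Arora et al.\ (1997). It uses the row and column restrictions of bivariate polynomials, familiar from low-degree testing, and the expanders of Kalev and Ta-Shma (2022).

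\section{Conclusions}\label{sec:conc}

We have extended the separation theorem for tilted correlations in three ways.
\begin{itemize}
\item On the designs of CF, a bias correction computed in polynomial time lowers the required signal to the level (H2).
\item On arbitrary fixed designs, bounded variance inflation of order $m\gg s^{3/2}\sqrt{\log p}$ suffices for separation at that level, and the constant is minimax.
\item Order $m=o(s^{4/3})$ does not suffice for any method, even if the constant is increased.
\end{itemize}
The exact order of $m$ remains open. Our two bounds do not meet, and the lower bound uses $\log p$ growing as a power of $s$. We have also not treated unknown $\sigma$ or the second rescaling of CF.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{appA}

\emph{Step 1.} Let $\zeta=W^T\ep$, whose entries are centred Gaussian with variance at most $\tau^2$. Define
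\[
\cE_0=\Big\{\|\zeta\|_\infty\le\nu,\ \max_{j\in\cS}|\zeta_j|\le\nu_s+\omega\nu/4\Big\}.
\]
A standard normal variable exceeds $x$ in absolute value with probability at most $\min(1,1/x)e^{-x^2/2}$. Hence $\p(\cE_0^c)\le L^{-1/2}+p^{-\omega^2/16}\to0$. By (H2), the event $\cE$ holds on $\cE_0$ as soon as
\begin{equation}
\|\hat t-\theta-\zeta\|_\infty<\min(\omega,1)\,\nu/4.\label{goal}
\end{equation}

\emph{Step 2.} Work on $\cE_0$, with $n$ so large that $\rho\le1/8$. We claim that, for $0\le i\le T+1$, the vector $b^i$ is supported in $\cS$ and $\|\theta-b^i\|_\infty\le4h_i$. For $i=0$ this follows from
\[
(1-\rho)\|\theta\|_\infty\le\|W^Ty\|_\infty+\nu\le3h_0/2.
\]
Suppose it holds for some $i\le T$. Since $h_i\ge2\nu$, (\ref{decomp}) gives $\|t(b^i,y)-\theta\|_\infty\le\nu+4\rho h_i\le h_i$. So thresholding removes every entry outside $\cS$, and $\|\theta-b^{i+1}\|_\infty\le2h_i=4h_{i+1}$. This proves the claim.

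As $h_{T+1}=\nu$, we obtain $\|\hat t-\theta-\zeta\|_\infty\le4\rho\nu$, and (\ref{goal}) holds for large $n$. \hfill$\square$

\section{Proof of Lemma \ref{lem1}}

Fix $j$. To a finite family of non-zero $m$-sparse vectors $v^i$, attach
\[
k_i=\|v^i\|_0,\qquad u=\sum_iv^i,\qquad \Gamma=\sum_i\sqrt{k_i}\,\|Zv^i\|_2 .
\]

\emph{Step 1.} We show that
\begin{equation}
|u_j|\le\|Zu\|_2+4\Gamma/\sqrt m.\label{transfer}
\end{equation}
We may assume that the family is non-empty. By (\ref{vif}), each $\|Zv^i\|_2$ is positive. Let $\chi_i$ be independent Bernoulli variables with means
\[
q_i=\min\left\{1,\frac{m\|Zv^i\|_2}{2\Gamma\sqrt{k_i}}\right\},
\]
and put $\tilde u=\sum_i\chi_iv^i/q_i$. Then $\E\|\tilde u\|_0\le\sum_iq_ik_i\le m/2$, and
\[
\E\|Z(\tilde u-u)\|_2^2\le\sum_{i:\,q_i<1}\|Zv^i\|_2^2/q_i\le2\Gamma^2/m .
\]
The same bound holds for $\E(\tilde u_j-u_j)^2$, because $|v^i_j|\le\|Zv^i\|_2$. Thus $U=|\tilde u_j-u_j|+\|Z(\tilde u-u)\|_2$ has $\E U^2\le8\Gamma^2/m$, and
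\[
\E\left[\frac{\|\tilde u\|_0}{m}+\frac{mU^2}{16\Gamma^2}\right]\le1 .
\]
Some outcome therefore has both $\|\tilde u\|_0\le m$ and $U\le4\Gamma/\sqrt m$. For that outcome, (\ref{vif}) gives $|u_j|\le\|Z\tilde u\|_2+|\tilde u_j-u_j|\le\|Zu\|_2+U$. This proves (\ref{transfer}).

\emph{Step 2.} For $x\in\R^n$, define
\[
H(x)=\inf\big\{\|x-Zu\|_2+4\Gamma/\sqrt m+u_j\big\},
\]
where the infimum is over all finite families, including the empty one. By (\ref{transfer}), $H(x)\ge-\|x\|_2$, and the empty family gives $H(x)\le\|x\|_2$. Scaling and concatenating families shows that $H$ is sublinear. By the Hahn--Banach theorem there is a $w_j$ with $w_j^Tx\le H(x)$ for all $x$. In particular $\|w_j\|_2\le1$.

For a non-zero $m$-sparse $v$, take $x=Zv$ and the family $\{v\}$. This gives
\[
w_j^TZv-v_j\le4\sqrt{\|v\|_0/m}\,\|Zv\|_2,
\]
and replacing $v$ by $-v$ proves the inequality of the lemma. The bound on the entries follows from $v=e_k$ and $\|Z_k\|_2\le\alpha^{-1/2}$. \hfill$\square$

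\section{Proof of Theorem \ref{thm2}}

We need a standard covering bound.

\begin{lem}\label{lem2}
Let the entries of the $p\times p$ matrix $M$ be at most $\psi$ in absolute value, and let $\psi,\Lambda,\eta>0$. Then $\{Mv:\|v\|_1\le\Lambda\}$ is covered by $(2p+1)^\ell$ closed sup-norm balls of radius $\eta$, where $\ell=\lceil2\Lambda^2\psi^2\eta^{-2}\log(2p)\rceil$.
\end{lem}

\begin{proof}
Write $v$ as the mean of a random vector with values in $\{0,\pm\Lambda e_1,\ldots,\pm\Lambda e_p\}$. Let $\tilde v$ be the average of $\ell$ independent copies. By Hoeffding's lemma, each entry of $M(\tilde v-v)$ is sub-Gaussian with variance proxy $\Lambda^2\psi^2/\ell$. Hence
\[
\E\|M(\tilde v-v)\|_\infty\le\Lambda\psi\sqrt{2\log(2p)/\ell}\le\eta .
\]
The vector $\tilde v$ lies in a set of size at most $(2p+1)^\ell$ that does not depend on $v$.
\end{proof}

By passing to subsequences, we may treat the two algorithms separately. If the first term in (\ref{order}) is the minimum, Lemma~\ref{lem1} shows that the matrix of Section~\ref{sec:iter} has $\rho\le4s/\sqrt{\alpha m}\to0$, and Theorem~\ref{thm1} applies.

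Otherwise $K\to\infty$ and $\Delta\to0$ in (\ref{eta}), so $\eta\to0$. Put $\kappa=\sqrt{32/K}$. For large $n$ we have $2s\le m$ and $\kappa\le\eta^2$, and Lemma~\ref{lem1} gives
\begin{equation}
\|Mv\|_\infty\le\kappa\|Zv\|_2\quad\text{for all $2s$-sparse }v.\label{kappa}
\end{equation}

\emph{Step 1: $\cS$ is a candidate.} Let $\ep'=\ep+\eta\xi$. The vector $b^\cS-\theta$ is linear in $\ep'$, is supported in $\cS$, and satisfies $Z(b^\cS-\theta)=\Pi_\cS\ep'$. By (\ref{kappa}), each entry of $M(b^\cS-\theta)$ is a linear functional of $\ep'$ with norm at most $\kappa$. It is therefore centred Gaussian with standard deviation at most $\kappa\tau\sqrt{1+\eta^2}\le\eta\tau$. As in Appendix~\ref{appA}, with probability tending to one we have
\[
\cE_0,\qquad \|W^T\xi\|_\infty\le\nu,\qquad \|M(b^\cS-\theta)\|_\infty\le\eta\nu .
\]
These imply
\begin{equation}
\|t^\cS-\theta-\zeta\|_\infty\le2\eta\nu.\label{tS}
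\end{equation}
So $|t_j^\cS|\le(1+2\eta)\nu$ outside $\cS$, while $|t^\cS_j|\ge(1+3\omega/4-2\eta)\nu\ge(1+9\eta)\nu$ on $\cS$. Also $\|W^T\ep'\|_\infty\le2\nu$, so $\theta\in Q_\cS$.

The event $\mathcal G=\{\cS\text{ is a candidate and }\theta\in Q_\cS\}$ thus has probability tending to one, and it depends only on $y'$. From now on we condition on a value of $y'$ in $\mathcal G$.

\emph{Step 2: candidates are far apart.} Let $D\ne D'$ be candidates. Looking at an index in their symmetric difference, we find
\begin{equation}
\|M(b^D-b^{D'})\|_\infty=\|t^D-t^{D'}\|_\infty\ge7\eta\nu.\label{gap}
\end{equation}
For a candidate $D\ne\cS$, let $b\in Q_D$ and $b^*\in Q_\cS$ give the closest pair used by the algorithm. Set $v^D=(b-b^*)/\nu$ and $R_D=\|Zv^D\|_2$. The vector $v^D$ is $2s$-sparse, and the definition of the polyhedra gives
\begin{equation}
\|v^D+Mv^D\|_\infty=\|W^TZv^D\|_\infty\le4,\qquad
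\|Mv^D-M(b^D-b^\cS)/\nu\|_\infty\le2\eta.\label{vD}
\end{equation}
By (\ref{gap}) and (\ref{vD}), distinct candidates $D,D'$ other than $\cS$ satisfy
\begin{equation}
\|Mv^D-Mv^{D'}\|_\infty\ge3\eta.\label{pack}
\end{equation}
In the same way $\|Mv^D\|_\infty\ge5\eta$ for each $D\ne\cS$. So (\ref{kappa}) yields $R_D\ge R_0$, where $R_0=5\eta/\kappa\ge5/\eta$.

\emph{Step 3: few candidates are close to $\cS$.} For $R\ge R_0$, let $N(R)$ count the candidates $D\ne\cS$ with $R_D\le R$. For such $D$, (\ref{kappa}), (\ref{vD}) and $\kappa R/\eta\ge5$ give
\[
\|v^D\|_\infty\le4+\kappa R\le2\kappa R/\eta .
\]
Since all $\alpha_j\le1$, we also have $\lambda\|v^D\|_2^2\le\|Zv^D\|_2^2\le R^2$. Hence $\|v^D\|_1\le\Lambda$, where
\[
\Lambda^2=R^2\min\left\{\frac{512s^2}{K\eta^2},\frac{2s}\lambda\right\}.
\]
Apply Lemma~\ref{lem2} with $\psi^2=16/(\alpha Ks)$. Using $1\le\kappa^2R^2/\eta^2$, we get
\[
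\ell\le1+CR^2\eta^{-4}\Delta\le CR^2\eta^{-4}(K^{-1}+\Delta)=C\eta^4R^2 .
\]
By (\ref{pack}), each ball of the cover contains at most one of the vectors $Mv^D$. Therefore
\begin{equation}
N(R)\le\exp(C\eta^4R^2L).\label{count}
\end{equation}

\emph{Step 4: $\cS$ beats every other candidate.} The noise $\ep''=y''-Z\theta$ is independent of $y'$. Its entries are independent centred Gaussian variables of variance $\tau^2(1+\eta^{-2})\le2\tau^2/\eta^2$.

Fix a candidate $D\ne\cS$, with $b,b^*$ as in Step~2, and let $x=Zv^D/R_D$. The point $Zb^*$ is the projection of $Zb$ onto the convex set $ZQ_\cS$, which contains $Z\theta$. Hence $x^T(Z\theta-Zb^*)\le0$. If $\cS$ does not beat $D$, then $x^T(y''-Zb^*)\ge\nu R_D/2$, and so $x^T\ep''\ge\nu R_D/2$. This has probability at most $\exp(-\eta^2R_D^2L/8)$.

Group the candidates by $2^iR_0\le R_D<2^{i+1}R_0$ and use (\ref{count}). For large $n$, the conditional probability that $\cS$ fails to beat some candidate is at most
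\[
\sum_{i\ge0}\exp\big\{4^iR_0^2L(4C\eta^4-\eta^2/8)\big\}
\le\sum_{i\ge0}\exp\big(-4^i\eta^2R_0^2L/16\big)\le\sum_{i\ge0}p^{-4^i}\to0 .
\]
Thus $\hat t=t^\cS$ with probability tending to one, and (\ref{tS}) gives (\ref{goal}). \hfill$\square$

\section{Proof of Theorem \ref{thm3}}\label{appD}

We use the following fact (Davidson and Szarek, 2001, Theorem II.13). If an $N\times k$ matrix with $k\le N$ has independent $\mathcal N(0,1/N)$ entries, then its singular values lie within $(\sqrt k+x)/\sqrt N$ of $1$ with probability at least $1-2e^{-x^2/2}$.

A union bound over sets of $m$ columns, followed by normalisation, gives an $(n-1)\times p$ matrix $A$ with unit columns whose $m$-column Gram matrices are all within $o(1)$ of the identity in operator norm. Let $X_j$ be $\sqrt{\alpha_0}A_j$ with the extra coordinate $\sqrt{1-\alpha_0}$ appended. Since $\|Xv\|_2^2\ge\alpha_0\|Av\|_2^2$, Condition~\ref{condB} holds as stated.

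A separating statistic identifies $\cS$ through its $s$ largest entries in absolute value. Under the uniform prior, no rule identifies $\cS$ with higher probability than maximum likelihood, so it suffices to show that the latter fails. Let $g_j$ be the inner product of $A_j$ with the first $n-1$ entries of $\ep$. Exchanging $j\in\cS$ for $k\notin\cS$ strictly increases the likelihood if
\[
g_k-g_j>(1-\omega)(\nu+\nu_s)(1-A_j^TA_k).
\]
The $g_j$ have variance $\tau^2$, and their correlations are uniformly $o(1)$. The Sudakov--Fernique inequality and Gaussian concentration give, uniformly in $\cS$,
\[
\max_{k\notin\cS}g_k\ge\nu-o_P(\nu),\qquad \max_{j\in\cS}(-g_j)\ge\nu_s-o_P(\nu).
\]
An improving exchange therefore exists with probability tending to one. \hfill$\square$

\section{Proof of Theorem \ref{thm4}}

We use the main theorem of Kalev and Ta-Shma (2022) in the following form. Let $q$ be prime and $15\le f\le N\le q$. For any set of $k$ polynomials $F$ over $\F_q$ of degree less than $N$, the number of distinct tuples $(x,F(x),F'(x),\ldots,F^{(f-1)}(x))$, $x\in\F_q$, is at least
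\begin{equation}
k\left\{q-\tfrac12N(f+1)(qk)^{1/(f+1)}\right\}.\label{KT}
\end{equation}

\emph{Step 1: the design.} Choose a prime $q\in[s/4,s/2]$, and set
\[
r=\lfloor q/\sqrt m\rfloor,\qquad f=\lceil3\log_2q\rceil,\qquad d=fr,\qquad \lambda_0=m/q^2 .
\]
Then $r\to\infty$, $\lambda_0\to0$ and $f^3r=o(q)$. We take $s$ large throughout.

A \emph{point} is a triple $(i,i',J)$, where $i,i'\in\F_q$ and $J=(J_{gh})_{0\le g,h<f}$ is a matrix over $\F_q$. We define two kinds of \emph{curve}, each a set of $q$ points.
\begin{itemize}
\item A curve of row $i$ is specified by polynomials $P_0,\ldots,P_{f-1}$ of degree less than $d$. It consists of the points $(i,i',J)$, $i'\in\F_q$, with $J_{gh}=P_g^{(h)}(i')$.
\item A curve of column $i'$ is specified in the same way. It consists of the points $(i,i',J)$, $i\in\F_q$, with $J_{gh}=P_h^{(g)}(i)$.
\end{itemize}
The variables are indexed by the curves. So $p=2q^{fd+1}$, and $\log p\asymp sm^{-1/2}\log^3s$. The curves of one row, or of one column, have two properties.
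\begin{itemize}
\item[(a)] Two distinct curves share fewer than $r$ points. Indeed, some difference of their polynomials is non-zero, has degree less than $fr$, and has a zero of multiplicity at least $f$ for each shared point.
\item[(b)] Any $k\le m$ curves cover at least $15kq/16$ points. To see this, map a curve injectively to $F(x)=\sum_gx^{gd}P_g(x)$. By the Leibniz rule, a point of the curve determines the corresponding tuple in (\ref{KT}). Now apply (\ref{KT}) with $N=fd$, noting that $(qk)^{1/(f+1)}\le2$ and $fd(f+1)=o(q)$.
\end{itemize}
Let $B$ be the point--curve incidence matrix divided by $\sqrt q$, and define
\[
X^\circ=\begin{pmatrix}\sqrt{1-\lambda_0}\,B\\ \sqrt{\lambda_0}\,I_p\end{pmatrix}.
\]
Its columns have unit norm.

\emph{Step 2: variance inflation.} We show that $\|v\|_\infty^2\le11\|X^\circ v\|_2^2$ for every $m$-sparse $v$. Let $c_0$ be a curve in the support of $v$. By symmetry, assume that it is a curve of row $i$.

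By (b), among any $k\le m$ curves of this row, at least $7kq/8$ points are covered exactly once. So one of the curves has at least $7q/8$ points on none of the others. Removing such curves one at a time, we can order the other curves of row $i$ in the support as $c_1,c_2,\ldots$ so that $c_l$ has at least $7q/8$ points outside $c_1\cup\cdots\cup c_{l-1}$. Call a point of $c_l$ \emph{new} if it lies outside $c_0\cup\cdots\cup c_{l-1}$. By (a) and $r\le q/8$, at least $3q/4$ points of $c_l$ are new.

Define a function $\phi$ on the points as follows. It equals $1/q$ on $c_0$. For $l=1,2,\ldots$ in turn, it takes on the new points of $c_l$ the constant value that makes its sum over $c_l$ zero. Elsewhere it vanishes. By induction, $|\phi|\le2r/q^2$ outside $c_0$, since the value assigned at stage $l$ has absolute value at most
\[
\frac{4}{3q}\left(\frac rq+\frac q4\cdot\frac{2r}{q^2}\right)=\frac{2r}{q^2}.
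\]
It follows that $\|\phi\|_\infty\le1/q$ and $\|\phi\|_2^2\le1/q+4mr^2/q^3\le5/q$.

The sum of $\phi$ is $1$ over $c_0$ and $0$ over every other row curve in the support. A column curve has exactly one point in row $i$, so the sum over it is at most $1/q$ in absolute value. Hence $|\sqrt q\,\phi^TBv-v_{c_0}|\le\|v\|_1/q\le\sqrt{\lambda_0}\|v\|_2$. As $\lambda_0\le1/2$, the Cauchy--Schwarz inequality gives
\[
|v_{c_0}|\le\sqrt5\,\|Bv\|_2+\sqrt{\lambda_0}\,\|v\|_2\le\sqrt{11}\,\|X^\circ v\|_2 .
\]

\emph{Step 3: many faint signals.} Let $P$ be a bivariate polynomial over $\F_q$ of degree less than $d$ in each variable. In each row $i$, take the curve with $P_g=\partial_1^gP(i,\cdot)$. In each column $i'$, take the curve with $P_h=\partial_2^hP(\cdot,i')$. Both families partition the same set of $q^2$ points, namely those with $J_{gh}=\partial_1^g\partial_2^hP(i,i')$.

Let $v^P$ equal $1$ on these row curves, $-1$ on these column curves and $0$ elsewhere. Then
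\[
\|v^P\|_0=2q\le s,\qquad Bv^P=0,\qquad \|X^\circ v^P\|_2^2=2m/q .
\]
The support of $v^P$ determines the values of $P$ on $\F_q^2$, and hence $P$, because $d\le q$. So there are $q^{d^2}$ distinct supports. Since $L\le2fd\log q$, their number has logarithm at least $rL/2$.

\emph{Step 4: reduction to $n$ rows and conclusion.} Let $n\ge Cm\log p$. The fact quoted in Appendix~\ref{appD} and a union bound give a matrix $\Phi$ with $n$ rows such that $\|x\|_2/2\le\|\Phi x\|_2\le2\|x\|_2$ on the span of any $m$ columns of $X^\circ$. Put $X_j=\Phi X_j^\circ/\|\Phi X_j^\circ\|_2$. By Step~2, $\|Xv\|_2^2\ge\|v\|_\infty^2/176$ for all $m$-sparse $v$, which is Condition~\ref{condB}.

Let $\beta^P_j=2a\|\Phi X_j^\circ\|_2\,v_j^P$. Its non-zero entries have absolute values in $[a,4a]$, and $\|X\beta^P\|_2^2\le32a^2m/q$. The law of $y$ under $\beta^P$ thus has Kullback--Leibler divergence at most $16a^2m/(q\tau^2)$ from $\mathcal N_n(0,\tau^2I_n)$. For uniformly random $P$, Fano's inequality bounds the success probability of any estimator by
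\[
\frac{16a^2m/(q\tau^2)+\log2}{rL/2}=O\left(\frac{a^2m^{3/2}}{\nu^2s^2}\right)+o(1)\to0 .
\]
This proves the theorem. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Cho, H. and Fryzlewicz, P. (2012). High dimensional variable selection via tilting. \emph{J. R. Stat. Soc. B} 74. arXiv:1611.08640.

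Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H. and Li, Y. (2019). Covariance-insured screening. \emph{Comput. Statist. Data Anal.} 132.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory} 57.

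Kalev, I. and Ta-Shma, A. (2022). Unbalanced expanders from multiplicity codes. \emph{APPROX/RANDOM}, article 12.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Maleki, A. (2009). Coherence analysis of iterative thresholding algorithms. \emph{Allerton Conference}.

Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}.

Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

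Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.

Wang, X., Leng, C. and Dunson, D. (2015). On the consistency theory of high dimensional variable screening. arXiv:1502.06895.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57.

\endgroup
\end{document}
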